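# How much of a vibrational spectrum is fixed by static correlations? Two thresholds for Gaussian Euclidean random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean random matrix theories of glasses take a few static correlation functions as input. We determine how far such input can reach for collinear vibrations with Gaussian springs in dimension $D\ge3$, among structures whose first $k$ correlation functions are those of independent particles. As $k\to\infty$, the Debye law is forced down to the frequency $k^{-(\kappa+o(1))k}$, where $\kappa=(D-2)/(4D)$, and no further. The position of the Brillouin peak is forced down to the much smaller momentum $\exp[-\Theta(k^{\log_2D}\log k)]$, and no further. The counterexamples are isotropic and have a finite range of dependence.

## I. Introduction

The vibrations of a harmonic solid are determined by the forces and by the rest positions of its particles. In a glass the positions are known only through correlation functions, and usually only through the lowest ones. It is therefore natural to ask what those functions determine. Two features of the low-frequency spectrum are of particular interest:

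1. The density of states (DOS) is expected to obey the Debye law. An excess over that law, at frequencies where the dispersion is still linear, is the signature of the Boson peak.
2. The dynamical structure factor is expected to have a Brillouin peak at $\omega\simeq c|p|$, where $c$ is the speed of sound.

Grigera *et al.* (2001) computed both quantities for Gaussian springs by resumming the inverse-density expansion of Euclidean random matrices (Mézard *et al.* 1999, Martín-Mayor *et al.* 2001). In their treatment the structure enters through the superposition approximation, which uses the pair correlation alone. They expected finer correlations to be immaterial at small momenta. Later work revised the peak width from $p^2$ to the Rayleigh form (Ganter and Schirmacher 2011, Grigera *et al.* 2011; see Baumgärtel *et al.* 2024 for simulations). Our question is how far *any* such theory could go if it were given $k$ correlation functions instead of two.

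Earlier work bears on this from two sides.

- When the full law of the positions is given, homogenization theory supplies the speed of sound, spectral gaps and low eigenvalues (Faggionato *et al.* 2006, Caputo and Faggionato 2007; Flegel *et al.* 2019 for lattices). For composites, finitely many correlation functions give bounds on the effective moduli (Milton 2002). Media with equal pair correlations can nevertheless behave differently (Skolnick and Torquato 2021).
- The closest mathematical work concerns $k$-wise independent bits. Benjamini *et al.* (2012) showed that, for every $k$, such bits may percolate or fail to percolate at any density. For crossings of an $N\times N$ square they placed the required $k$ between $2^{\sqrt{\log\log N}}$ and about $\log N$. They also estimated the largest probability of a prescribed pattern, as did Peled *et al.* (2011).

We answer the question asymptotically in $k$ for the Gaussian model in $D\ge3$, with independent particles as the reference structure. The two features listed above have different thresholds. Rare hidden voids destroy the Debye law first, and we find the exact constant in that threshold. Sound survives until closed empty walls can be hidden, and we find the logarithm of that scale up to a constant factor.

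## II. Harmonic model

Fix $D\ge3$, a density $\rho>0$, and $f(x)=e^{-|x|^2/2}$. Constants $C$ depend only on $D$ and $\rho$ unless indicated otherwise.

A *structure* is a stationary simple point process $\mathcal X$ in $\mathbb R^D$. We write $\mathbb E$ for its average, and $\mathbb E_0$ for the Palm average, in which a typical particle sits at the origin. Let $\mathcal P_k$ be the class of structures whose $j$-point correlation functions equal $\rho^j$ for all $j\le k$. The Poisson process belongs to every $\mathcal P_k$. We use repeatedly:

**(P)** On $\mathcal P_k$, a polynomial of degree at most $k$ in the particle numbers of bounded regions has its Poisson mean.

For a Poisson variable $N$ of mean $v$, Bernstein's inequality gives

$$\|1-N/v\|_q\le C\sqrt{q/v},\qquad 2\le q\le v. \tag{1}$$

The Hessian $M$ is the operator on $\ell^2(\mathcal X)$ associated with the form $\frac12\sum_{x,y}f(x-y)|u(x)-u(y)|^2$ on its maximal domain. The integrated DOS is

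$$\mathcal N(\omega)=\mathbb E_0\,\big[\mathbf 1(M\le\omega^2)\big]_{00}.$$

If the squared increments of $u$ are stationary, its energy per particle is

$$\mathcal E(u)=\tfrac12\,\mathbb E_0\sum_x f(x)|u(x)-u(0)|^2 .$$

On waves $u(x)=e^{ip\cdot x}U(\mathcal X-x)$ this is a closed form in $U\in L^2(\mathbb E_0)$. Let $\mu_p(d\lambda)$ be the spectral measure of the plane wave $U=1$. With $\lambda=\omega^2$, this is the one-excitation structure factor without its prefactor $k_BTp^2/\omega^2$. By the spectral theorem, for $z>0$,

$$\int\frac{z\lambda}{z+\lambda}\,d\mu_p=\min_U\big\{\mathcal E(u)+z\,\mathbb E_0|U-1|^2\big\}. \tag{2}$$

For a cube $B$ and a bounded Borel function $\phi$,

$$\mathbb E\langle \mathbf 1_B,\phi(M)\mathbf 1_B\rangle=\rho\int\frac{d^Dp}{(2\pi)^D}\,|\widehat{\mathbf 1}_B(p)|^2\int\phi\,d\mu_p . \tag{3}$$

To check (3), delete the springs at particles whose total spring constant exceeds a cutoff. For polynomial $\phi$ the identity is then Fourier inversion. It extends to continuous $\phi$, survives removal of the cutoff by monotone convergence of forms, and then extends to Borel $\phi$.

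Finally, the speed of sound of the Poisson structure is defined by the usual variational formula

$$c^2=\inf_\chi\ \mathcal E\big(x\mapsto x_1+\chi(\mathcal X-x)\big), \tag{4}$$

where $\chi$ is bounded and real. By dominated convergence, continuous $\chi$ suffice. We shall see that $c>0$.

## III. Non-perturbative results

Put

$$\kappa=\frac{D-2}{4D},\qquad \alpha=\log_2D,$$

and let $v_D$ be the volume of the unit ball. Call a structure *amorphous* if it is isotropic and its restrictions to regions further apart than some fixed distance are independent.

**Theorem 1 (Debye law).** *Fix $0<\epsilon<\kappa$, and let $k\to\infty$ and $\omega\to0$.*

*(i) If $\log(1/\omega)\le(\kappa-\epsilon)k\log k$, then, uniformly on $\mathcal P_k$,*

$$\mathcal N(\omega)=(1+o(1))\,\frac{v_D}{\rho}\Big(\frac{\omega}{2\pi c}\Big)^D .$$

*(ii) If $\log(1/\omega)\ge(\kappa+\epsilon)k\log k$, there are amorphous structures in $\mathcal P_k$, depending on $\omega$, for which $\mathcal N(\omega)/\omega^D\to\infty$.*

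**Theorem 2 (Brillouin peak).** *There are $a_1,a_2>0$, depending only on $D$ and $\rho$, with the following properties.*

*(i) Let $k\to\infty$ and $p\to0$ with $\log(1/|p|)\le a_1k^\alpha\log k$. Then the law of $\lambda/|p|^2$ under $\mu_p$ converges to the point mass at $c^2$, uniformly on $\mathcal P_k$.*

*(ii) For every large $k$ there is an amorphous structure in $\mathcal P_k$ such that*

$$\mu_p\big([0,2^{-k}|p|^2]\big)\ge1-C2^{-k}\quad\text{whenever }\ \log(1/|p|)\ge a_2k^\alpha\log k .$$

A theory whose input is $f$ and the first $k$ correlation functions returns one answer on the whole of $\mathcal P_k$. Beyond either threshold, it must be wrong for the Poisson structure or for the example.

Section IV proves the two statements (ii). Section V proves Theorem 2(i), from which Section VI deduces Theorem 1(i).

## IV. Hidden voids and hidden walls

### A. From signs to particles

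Divide space into cubic cells, indexed by $\mathbb Z^D$, which a Poisson process leaves empty with probability $1/2$. Call a field of signs $\sigma_x=\pm1$ *$k$-wise uniform* if any $k$ of the signs are independent and unbiased. Given such a field, leave cell $x$ empty if $\sigma_x=+1$. Fill the other cells independently with Poisson configurations conditioned to be nonempty. Any $k$ cells then have exactly the Poisson law, so the correlation functions are $\rho^j$ for $j\le k$.

To obtain an amorphous structure we use the dead leaves tiling (Matheron 1975). Balls of radius $r$ arrive according to a Poisson process in $\mathbb R^D\times\mathbb R_+$. Each point of space belongs to the tile of the first ball covering it. Each tile displays an independent copy of our configuration, centred on its ball and randomly rotated.

Conditionally on the tiling, the correlation functions are still $\rho^j$ for $j\le k$. The result is thus an amorphous member of $\mathcal P_k$. Two points at distance $y$ lie in different tiles with probability at most $Cy/r$. Balls that meet no earlier ball have density $1/(v_D(2r)^D)$.

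For a function $g$ of finitely many independent unbiased signs, let $g^{\le k}$ be its Fourier part of degree at most $k$. A polynomial $P$ of degree at most $j$ satisfies

$$\|P\|_q\le(q-1)^{j/2}\|P\|_2\quad(q\ge2),\qquad \|P\|_2\le e^j\|P\|_1$$

(O'Donnell 2014, Theorems 9.21 and 9.22). Part (a) below is the mending argument of O'Donnell and Zhao (2018).

**Lemma 1.** *(a) For each $g$ there is $\psi$ with $\psi^{\le k}=g^{\le k}$ and $\|\psi\|_\infty\le e^k\|g^{\le k}\|_2$.*

*(b) Let $\Phi=\sum_{j=1}^k\Phi_j$, where $\Phi_j$ is homogeneous of degree $j$ and $\|\Phi_j\|_2\le(20\sqrt k)^{-j}$. Then some probability density $\nu$ has $\nu^{\le k}=1+\Phi$.*

*Proof.* On polynomials of degree at most $k$, equipped with the $L^1$ norm, the functional $P\mapsto\mathbb E[gP]$ has norm at most $e^k\|g^{\le k}\|_2$. The Hahn–Banach theorem gives (a).

In (b) we have $\|\Phi\|_{4k}\le1/9$. The function $g=\Phi\,\mathbf 1(|\Phi|>\frac12)$ satisfies $|g|\le\frac12|2\Phi|^{2k}$, so $\|g\|_2\le\frac12(2/9)^{2k}$. Part (a) gives $\|\psi\|_\infty\le\frac12$. Take $\nu=1+\Phi-g+\psi$. ∎

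Choosing the admissible $\nu$ of least $L^2$ norm makes the choice measurable in $\Phi$.

### B. Voids: proof of Theorem 1(ii)

Let $\Lambda=\log(1/\omega)$ and $d^2=4(D+3)\Lambda$. Take a cube of $m\asymp\Lambda^{D/2}$ cells whose central cell, placed at the origin, is at distance at least $d$ from the exterior. Note that $m\ge k$.

Let $\varphi$ be the density of the point mass on the pattern in which only the central cell is occupied. All its Fourier coefficients are $\pm1$. Lemma 1(a), applied to $\varphi-1$, gives

$$\|\psi\|_\infty\le w:=e^k(em/k)^{k/2}.$$

Hence $(\varphi+w-\psi)/(1+w)$ is a $k$-wise uniform density. It gives the pattern probability at least $1/(1+w)$.

Use independent signs outside the cube, and apply the tiling with $r$ equal to the diameter of the cube. The structure contains disjoint groups $G$ of particles, each at distance at least $d$ from all other particles. Their density is at least $1/(Cmw)$.

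Let $P=\mathbf 1(M\le\omega^2)$, and let $e_G$ be the normalized indicator of $G$. Then

$$\sum_{x\in G}P_{xx}\ge\langle e_G,Pe_G\rangle\ge1-\omega^{-2}\sum_{x\in G}\ \sum_{|y-x|\ge d}f(x-y).$$

Sum over the groups and use the pair correlation. Since $\int_{|x|\ge d}f\le C\omega^{D+3}$,

$$\frac{\mathcal N(\omega)}{\omega^D}\ge\frac1C\exp\Big[D\Lambda-\frac k2\log\frac{C\Lambda^{D/2}}k-\frac D2\log\Lambda\Big]-C\omega .$$

The exponent is increasing for $\Lambda\ge k$. At $\Lambda=(\kappa+\epsilon)k\log k$ it equals $(D\epsilon+o(1))k\log k$. ∎

### C. Walls

**Proposition 2.** *For large $k$ there are an integer $n$, with $k\le n\le Ck^\alpha\log k$, and a $k$-wise uniform field on $\mathbb Z^D$ with the following property. The sites with $\sigma_x=-1$ split into grains of diameter at most $2^{n+1}$, at mutual distances at least $n/D$.*

Lattice distances are taken in the maximum norm. We draw randomly wrinkled empty walls, and cancel the correlations they generate by weak counterterms away from them. The bookkeeping follows the tree expansion of Gallavotti and Nicolò (1985).

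*Proof.* Set

$$K=k^{2D+3},\qquad b=\lceil8\log_2K\rceil,\qquad n=\lceil2(b+1)k^\alpha\rceil,\qquad L=2^n .$$

**Step 1: the walls.** For $0\le l<n$ let

$$h_l(x)=2^l\sum_{y\in\mathbb Z^D}\xi_{l,y}\prod_i\big(1-|2^{-l}x_i-y_i|\big)_+ ,$$

where the $\xi_{l,y}$ are independent and uniform on $[0,1]^D$. The field $h_l$ is $D$-Lipschitz and takes values in $[0,2^l]^D$. Each component of $h_l(x)$ has density at most $2^{D-l}$. Its restrictions to sets at distance at least $2^{l+1}$ are independent.

Let $\mathcal F_t$ be generated by the $h_l$ with $l\ge t$, so that $\mathcal F_n$ is trivial. Put $H_t(x)=x+\sum_{l\ge t}h_l(x)$ and

$$\mathcal C_t=\{x\in\mathbb Z^D:\ \text{some coordinate of }H_t(x)\text{ is within }n^2+2^t\text{ of }L\mathbb Z\}.$$

Then $\mathcal C_t\subset\mathcal C_{t+1}$. Averaging over $h_{l-1}$ shows that, for $|S|\le k$ and $t<l\le n$,

$$\mathbb P(S\cap\mathcal C_t\ne\emptyset\mid\mathcal F_l)\le Ckn^22^{t-l}\le K2^{t-l}. \tag{5}$$

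The final bound is trivially true for $l=t$.

Group the sites outside $\mathcal C_0$ according to the value of $\lfloor H_0(x)/L\rfloor$. These grains have diameter at most $2L$. Their mutual distances are at least $2n^2/(1+Dn)\ge n/D$. It remains to construct a $k$-wise uniform field equal to $+1$ on $\mathcal C_0$.

We use formal series $V=\sum_{|S|\le k}V(S)\theta^S$ in commuting variables with $\theta_x^2=0$, discarding degrees above $k$. The *moment series* of a sign field has coefficients $\mathbb E\prod_{x\in S}\sigma_x$. The field is $k$-wise uniform exactly when this series equals $1$.

Put $V_\bullet=\sum_{x\in\mathcal C_0}\theta_x$. We shall find a series $U$, depending on the fields $h_l$ and involving no site of $\mathcal C_0$, such that

$$\mathbb E\,e^{V_\bullet+U}=1, \tag{6}$$

and such that, given the $h_l$, the series $e^U$ is the moment series of a sign field. Overwriting that field by $+1$ on $\mathcal C_0$ multiplies its series by $e^{V_\bullet}$. By (6), this will finish the proof.

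**Step 2: trees.** A tree $T$ has an order $j$, a birth scale $t$, a weight $X$, and a death scale

$$\tau=\Big\lceil\frac{D-2}2X+\frac D2t\Big\rceil+bj. \tag{7}$$

It is *alive* at $l$ if $t\le l<\tau$. The leaf $\bullet$ has $j=1$ and $t=X=0$. An ordered list of $m\ge2$ trees $T_i$, repetitions allowed, all alive at $t-1$ and with $\sum j_i\le k$, forms a tree born at $t$. For that tree,

$$j=\sum j_i,\qquad X=\sum X_i+(m-1)t .$$

We claim that

$$\tau\le Y:=(D-2)X+2(b+1)j\le2(b+1)j^\alpha . \tag{8}$$

This holds for the leaf. For a composite tree, induction gives

$$t\le\min Y_i\le\tfrac{D-2}2\sum X_i+(b+1)j.$$

Consequently

$$\tau\le\tfrac{D-2}2\Big(X+t+\sum X_i\Big)+2(b+1)j\le Y .$$

Also $Y\le\sum Y_i+(D-2)(m-1)\min Y_i$. Labelling a child of largest order by $1$, we obtain

$$Y\le2(b+1)\Big(j_1^\alpha+(D-1)\sum_{i\ge2}j_i^\alpha\Big)\le2(b+1)j^\alpha .$$

The last step uses $(x+y)^\alpha\ge x^\alpha+(2^\alpha-1)y^\alpha$ for $x\ge y\ge0$, together with $2^\alpha=D$. This proves (8).

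In particular, no tree is alive at $n$. Counting plane shapes and birth scales, there are at most $(16n)^j\le K^j$ trees of order $j$.

**Step 3: counterterms.** Suppose that $V_T$ has been defined, is homogeneous of degree $j$, and is $\mathcal F_t$-measurable. Let $I_T(S)=\mathbf 1(S\cap\mathcal C_t\neq\emptyset)$. Define, coefficient by coefficient,

$$A_T=\frac{\mathbb E[V_T\mid\mathcal F_\tau]}{1-\mathbb E[I_T\mid\mathcal F_\tau]},\qquad W_T=V_T+I_TA_T,\qquad U_T=-(1-I_T)A_T .$$

By (5), the denominator is at least $1/2$. Write $W_T^l=\mathbb E[W_T\mid\mathcal F_l]$. Then

$$V_T+U_T=W_T-A_T,\qquad W_T^\tau=A_T . \tag{9}$$

For a composite tree, define $V_T$ by the conditional joint cumulant in the algebra of series:

$$V_T=\frac1{m!}\,\mathrm{Cum}\big(W_{T_1}^{t-1},\dots,W_{T_m}^{t-1}\mid\mathcal F_t\big).$$

Put $U=\sum_TU_T$. It involves no site of $\mathcal C_0$. We claim that

$$\mathbb E\big[e^{V_\bullet+U}\mid\mathcal F_l\big]=\exp\Big(\sum_{T\text{ alive at }l}(W_T^l-A_T)+\sum_{t(T)>l}U_T\Big).$$

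For $l=0$ this follows from (9). To pass from $l$ to $l+1$, note that only the terms $W_T^l$ in the exponent depend on $h_l$. Apply the cumulant expansion, which is finite here. The first cumulant replaces $W_T^l$ by $W_T^{l+1}$, and the trees dying at $l+1$ drop out by (9). The higher cumulants give the $V_T$ born at $l+1$, which combine with their $U_T$ by (9). This proves the claim, and $l=n$ gives (6).

**Step 4: size of the counterterms.** By induction, every coefficient at $S$ depends only on the values of the $h_l$ on $S$. The coefficient $V_T(S)$ is a sum of scalar cumulants over ordered partitions $S=S_1\sqcup\dots\sqcup S_m$. Link two parts if their distance is less than $2^t$. By independence, a cumulant vanishes unless the resulting graph is connected.

It follows that all the series attached to $T$ are supported on a deterministic family of sets of diameter at most $(j-1)2^t$. At most

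$$K^{j-1}2^{DX} \tag{10}$$

of these sets contain a given site. Indeed, at each composition there are $m^{m-1}$ rooted spanning trees, and each of the $m-1$ links can be placed in at most $k2^{D(t+1)}$ ways.

Next suppose that $|V_T|\le\beta_T2^{-X-t}I_T$, as holds for the leaf with $\beta_\bullet=1$. By (5) and $2K2^{-b}\le1$,

$$|A_T|\le2K\beta_T2^{-X-\tau},\qquad |W_T^l(S)|\le2K\beta_T2^{-X-l}\,\mathbf 1(S\cap\mathcal C_l\ne\emptyset)\quad(t\le l\le\tau).$$

A joint cumulant of $m$ variables is at most $m^m$ times the product of their suprema. The assumed bound therefore propagates, with

$$\beta_T=\frac{m^m}{m!}\,\frac{j!}{\prod j_i!}\,\prod_i(4K\beta_{T_i}).$$

The multinomial coefficients telescope, and a tree has at most $2j-2$ edges. Hence $\beta_T\le j!\,(4eK)^{2j-2}$, and

$$|U_T(S)|\le K^{4j}2^{-X-\tau}.$$

For any cube $Q$ of side $k2^{t+1}$, (10) and (7) now give

$$\sum_{S\subset Q}|U_T(S)|^2\le K^{9j}\,2^{Dt+(D-2)X-2\tau}\le K^{9j}2^{-2bj}. \tag{11}$$

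**Step 5: positivity.** For each $t$, take the $2^D$ partitions into cubes of side $k2^{t+1}$ with offsets in $k2^t\{0,1\}^D$. Every monomial born at $t$ lies in a cube of one of them; assign it to the first such partition. Thus $U=\sum_{i=1}^JU^{(i)}$, where $J=2^Dn\le K$, and each $U^{(i)}$ is a sum of terms $U^{(i)}_Q$ over disjoint cubes.

By (11) and the count of trees, the degree-$j$ part of $U_Q^{(i)}(J\theta)$ has coefficient $\ell^2$ norm at most $(K^72^{-b})^j\le K^{-j}$. By Cauchy–Schwarz, a product of homogeneous series of total degree $j$ has norm at most $\sqrt{j!}$ times the product of their norms. The degree-$j$ part of $\exp U_Q^{(i)}(J\theta)$ therefore has norm at most $(2\sqrt k/K)^j$. By Lemma 1(b), this exponential is the moment series of a sign field on $Q$.

Sample these fields independently. We obtain $J$ fields on $\mathbb Z^D$, with series $Z_i(\theta)=\exp U^{(i)}(J\theta)$. Let each site independently choose one of the $J$ fields, uniformly, and copy its sign. The resulting moment series is $\prod_iZ_i(\theta/J)=e^U$. ∎

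*Proof of Theorem 2(ii).* Apply the tiling to this field, with $r=L^4$. Let $\bar x$ be the barycentre of the particles in the same tile and grain as $x$. Then $|\bar x-x|\le CL$.

Use $u(x)=e^{ip\cdot\bar x}$ in (2). Its dependence on auxiliary randomness is harmless, since conditional averaging lowers both terms. A stretched spring either joins two tiles or has length at least $n/C$. The pair correlation given the tiling is $\rho^2$, so

$$\mathcal E(u)\le C|p|^2L^2\big(e^{-n^2/C}+L^{-4}\big)\le C|p|^2L^{-2}.$$

Also $\mathbb E_0|U-1|^2\le C|p|^2L^2$. Taking $z=|p|^2/L$ in (2) gives

$$\mu_p(\lambda\ge|p|^2/L)\le C/L\qquad\text{for }0<|p|\le L^{-2}.$$

Since $2^k\le L\le\exp(Ck^\alpha\log k)$, the claim follows. ∎

## V. The Gaussian case: the Brillouin peak

### A. Walls cannot be hidden at smaller scales

Let $R$ be a power of two and put $\Lambda=\log R$. Use cells of side $\sqrt\Lambda$ in a grid based at $y$. Call $(y,R)$ *good* if a face-connected cluster of occupied cells, inside $y+[-2R,2R]^D$, covers all but a fraction $8^{-D}$ of $y+[-R,R]^D$.

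**Lemma 3.** *For each $A>0$ there are $a_A,R_A>0$ such that, on $\mathcal P_k$, the pair $(y,R)$ is good with probability at least $1-R^{-A}$ whenever $R\ge R_A$ and $\log R\le a_Ak^\alpha\log k$.*

*Proof.* Put

$$B_l=\lceil\Lambda^{1/20}\rceil^{D^l},\qquad\delta=\Lambda^{-1/50},\qquad\vartheta=\Lambda^{-3/4}.$$

The $0$-blocks are the cells. An $(l+1)$-block is a cube of $B_l^D$ $l$-blocks. Let $m$ be the last level whose blocks have side at most $R$. Then $B_{m-1}\le R<\sqrt\Lambda\,B_m^{3/2}$, so

$$2^m\le C(\Lambda/\log\Lambda)^{1/\alpha},\qquad B_m\ge\sqrt R,\qquad m\delta\to0 .$$

An *$l$-bond* is a pair of adjacent $l$-blocks. A $0$-bond is *broken* if one of its cells is empty. An $(l+1)$-bond is broken if it contains more than $\delta B_l^{D-1}$ broken $l$-bonds.

We claim that an unbroken $l$-bond contains an occupied cluster covering a fraction at least $1-Cl\delta$ of each of its blocks. For the inductive step, join two uniformly chosen $l$-blocks of an unbroken $(l+1)$-bond by changing one coordinate at a time. Each $l$-bond is used with probability at most $CB_l^{1-D}$. The path therefore avoids broken bonds with probability at least $1-C\delta$. So one component of unbroken bonds contains all but a fraction $C\delta$ of the $l$-blocks. Clusters of unbroken bonds sharing a block intersect, and the claim follows.

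Hence $(y,R)$ is good if no $m$-bond in $y+[-2R,2R]^D$ is broken.

We detect broken bonds by nonnegative polynomials. Means and norms below refer to the Poisson law. For a $0$-bond with particle numbers $N,N'$ of mean $v=\rho\Lambda^{D/2}$, put

$$Q=(1-N/v)^2+(1-N'/v)^2.$$

For an $(l+1)$-bond $e$, sum over the $l$-bonds it contains and put

$$Q_e=\Big(\frac2{\delta B_l^{D-1}}\sum_{e'\subset e}(Q_{e'}-\mathbb EQ_{e'})\Big)^2 .$$

Let $q=2\lceil A+D+1\rceil$ and $q_l=2^{m-l}q$. Since $1/\alpha<2/3$, we have $q_0\le\Lambda^{2/3}$ for large $R$. We claim that, at level $l$,

$$\|Q_e\|_{q_l}\le\vartheta/B_l,\qquad Q_e\ge1\ \text{ if $e$ is broken}. \tag{12}$$

At level $0$, (1) bounds the norm by $Cq_0/v\le C\Lambda^{-5/6}\le\vartheta/B_0$.

For the inductive step, the at most $2DB_l^D$ bonds $e'$ split into $2D$ families of disjoint bonds. In each family apply the Marcinkiewicz–Zygmund inequality, $\|\sum Y_i\|_q^2\le Cq\sum\|Y_i\|_q^2$ for independent centred variables and $q\ge2$. This gives

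$$\|Q_e\|_{q_{l+1}}\le C\Lambda^{2/3}\delta^{-2}\vartheta^2B_l^{-D}\le\vartheta/B_{l+1}.$$

Moreover $\sum\mathbb EQ_{e'}\le2D\vartheta B_l^{D-1}\le\frac12\delta B_l^{D-1}$, so a broken bond has $Q_e\ge1$. This proves (12).

At level $m$, the polynomial $Q_e^q$ has degree $2q_0\le C_A(\Lambda/\log\Lambda)^{1/\alpha}$. This is at most $k$ if $a_A$ is small and $R_A$ is large. By (P), an $m$-bond is broken with probability at most $B_m^{-q}\le R^{-A-D-1}$ throughout $\mathcal P_k$. There are at most $CR^D$ such bonds. ∎

We now attach a well-connected particle to each point of space. Let $R_*$ be the largest scale allowed in Lemma 3, with $R_*=\infty$ for the Poisson process. Let $r(y)$ be the smallest dyadic scale, at least $R_A$, from which all scales up to $R_*$ are good at $y$. Put $r(y)=\infty$ if there is none. Then

$$\mathbb P(r(y)>R)\le CR^{-A}\qquad(R_A\le R\le R_*).$$

If $r(y)<\infty$, the *anchor* $\pi y$ is the particle nearest to $y$ in the large cluster at scale $r(y)$, with ties broken lexicographically.

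Let $|y-y'|\le1$ and $r=\max(r(y),r(y'))<\infty$. The large clusters at consecutive scales overlap, as do those about $y$ and $y'$ at scale $r$. So $\pi y$ and $\pi y'$ are joined, inside $y+[-3r,3r]^D$, by at most $Cr^D$ springs of length at most $C\sqrt{\log r}$. Each has strength at least $r^{-C}$.

By Cauchy–Schwarz, $|u(\pi y)-u(\pi y')|^2$ is at most $r^C$ times the energy in that cube. The exponent does not depend on $A$. Fix $A>1$ large enough, depending on $D$. Hölder's inequality then gives

$$\mathbb E\big[|u(\pi y)-u(\pi y')|^{3/2};\,r<\infty\big]\le\sum_R\mathbb P(r=R)^{1/4}\big(CR^C\mathcal E(u)\big)^{3/4}\le C\,\mathcal E(u)^{3/4}. \tag{13}$$

Every trial function in (4) has $\mathbb E[u(\pi e_1)-u(\pi0)]=1$. Thus (13) shows that $c>0$.

### B. Proof of Theorem 2(i)

Take $a_1=a_A$, and consider any sequence of structures and momenta as in the theorem. After a rotation, $p=|p|e_1$. By convergence of Stieltjes transforms and (2), it suffices to prove, for each $s>0$, that

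$$\min_U\big\{|p|^{-2}\mathcal E(u)+s\,\mathbb E_0|U-1|^2\big\}\longrightarrow\min_\beta\{c^2|\beta|^2+s|1-\beta|^2\}=\frac{sc^2}{s+c^2}. \tag{14}$$

By the method of moments, the structures and their Palm laws converge to the Poisson ones. The variables $\sum_xf(x)(1+|x|^4)$ have bounded second moments under the Palm laws.

For the upper bound in (14), take $U=\beta(1+i|p|\chi)$ with $\chi$ bounded and continuous. Then

$$u(x)-u(0)=i\beta|p|\big(x_1+\chi(\mathcal X-x)-\chi(\mathcal X)\big)+O\big(|p|^2(1+|x|^2)\big).$$

Pass to the limit and optimize over $\chi$ and $\beta$.

For the lower bound, let $U$ be the minimizer. Projection onto the unit disc lowers both terms, so $|U|\le1$. Pass to a subsequence along which $\mathbb E_0U\to\beta$ and $|p|^{-2}\mathcal E(u)\to\mathsf e\le s$. By Jensen's inequality it is enough to prove $\mathsf e\ge c^2|\beta|^2$. We may assume $\beta\neq0$.

*The limiting strain.* Since $f$ is bounded below on bounded sets, the increments $(u(x')-u(x))/|p|$ in any ball are tight. Along a further subsequence they converge in law, jointly with the particles, to the increments of a function $\phi$ on a Poisson configuration. A translation by $y$ changes the law of the increments only by the phase $e^{ip\cdot y}\to1$. The limit is therefore stationary, and Fatou's lemma gives $\mathcal E(\phi)\le\mathsf e$.

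The anchors converge jointly as well. Indeed, outside an event of probability $CR^{-A}$, an anchor is given by a function of the particles within distance $CR$, and this function is almost surely continuous under the Poisson law.

*Its mean slope.* Set $u(\pi y)=0$ when $r(y)=\infty$. This event has probability $O(|p|^A)=o(|p|)$.

For a fixed ball $B$, the differences $u(x)-u(\pi0)$, $x\in B$, tend to zero in probability. Writing $N(B)$ for the particle number,

$$\mathbb E_0U=\mathbb E\Big[\frac{N(B)}{\rho|B|}u(\pi0)\Big]+o(1)=\mathbb E\,u(\pi0)+O(|B|^{-1/2})+o(1).$$

Hence $\mathbb E\,u(\pi0)\to\beta$. By covariance, $\mathbb E\,u(\pi e_j)=e^{ip\cdot e_j}\,\mathbb E\,u(\pi0)$. The uniform integrability supplied by (13) now yields

$$\mathbb E[\phi(\pi e_j)-\phi(\pi0)]=i\beta\,\delta_{1j}.$$

Divide the increments of $\phi$ by $i\beta$, take real parts, and average conditionally on $\mathcal X$. The result is the gradient of a function $x_1+\psi(x)$ with energy at most $\mathsf e/|\beta|^2$. The increments of $\psi$ between neighbouring anchors are integrable and have mean zero. The $L^1$ ergodic theorem, applied along each axis, gives

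$$\mathbb E|\psi(\pi z)-\psi(\pi0)|=o(|z|),\qquad z\in\mathbb Z^D. \tag{15}$$

*Comparison with (4).* Lay down a uniformly shifted grid of cubes of side $N$. For a particle $x$ in the cube centred at $y$, let $d(x)$ be its distance to the boundary of the cube. Let $\chi_N(x)$ be $\psi(x)-\psi(\pi y)$, clipped to the interval $[-d(x),d(x)]$. For all pairs of particles,

$$|\chi_N(x)-\chi_N(x')|\le|\psi(x)-\psi(x')|+|x-x'| .$$

The difference of $\psi$ between a particle and the anchor of its unit cell is stationary and finite. Together with (15), this shows that the expected fraction of clipped particles tends to zero. By dominated convergence,

$$\mathcal E(x_1+\chi_N)\to\mathcal E(x_1+\psi).$$

Averaging $\chi_N$ over the grid shift lowers the energy and gives a bounded trial function for (4). Hence $c^2\le\mathsf e/|\beta|^2$. ∎

## VI. The Gaussian case: the density of states

The Brillouin peak counts the modes that are visible to long plane waves. To obtain the Debye law we must show that there are almost no other low-frequency modes.

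For a cube $B$, let $M_B$ be the Hessian of the particles in $B$ alone. Its *gap* is its least nonzero eigenvalue, or $\infty$ if it has none.

**Lemma 4.** *There is $\gamma\in(0,1]$ with the following property. Let $B$ have dyadic side $R$, and let $n_B$ count the eigenvalues of $M_B$ in $(0,\gamma R^{-2})$. If $R\to\infty$ with $\log R\le(\kappa-\epsilon)k\log k$, then $\mathbb E\,n_B\to0$ uniformly on $\mathcal P_k$.*

*Proof.* By decreasing $k$ we may assume that $\log R\sim(\kappa-\epsilon)k\log k$. Choose a power of two $\ell$ with $k/8<\ell^2\le k/2$, and put $v=\rho\ell^D$.

A dyadic subcube of side $\ell$ is a *defect* if its particle number satisfies $|N-v|\ge v$. By (P) and (1), this has probability at most

$$(Ck/v)^{\lfloor k/2\rfloor}=\exp[-(D\kappa+o(1))k\log k].$$

The number $\Delta$ of defects in $B$ therefore satisfies $\mathbb E\Delta\le R^{-\eta}$, for some $\eta=\eta(\epsilon)\in(0,1)$.

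*A Poincaré inequality.* We combine the Sobolev and Hölder inequalities, as in Andres *et al.* (2015). Let $B'$ be a dyadic subcube of side $R'\ge\ell$ without defects. For a unit cell $z\subset B'$, let $N_z$ be its particle number. Let $r_z\in[1,\ell]$ be the side of the smallest occupied dyadic cube containing $z$, and choose a particle $x_z$ in that cube. Put

$$w_z=u(x_z),\qquad W_z=e^{(D+1)r_z^2}.$$

For neighbouring cells, $f(x_z-x_{z'})\ge e^{-D(r_z^2+r_{z'}^2)}$. For each particle $x$, we have $\sum_{z:\,x_z=x}e^{-r_z^2}\le C$. Also $x_z\in z$ whenever $z$ is occupied. Therefore

$$\sum_{z\sim z'}\frac{|w_z-w_{z'}|^2}{W_zW_{z'}}+\sum_z\sum_{x\in z}|u(x)-w_z|^2\le C\langle u,M_{B'}u\rangle .$$

With norms averaged over the cells, the lattice Sobolev inequality reads

$$\|w-\bar w\|_{2D/(D-1)}\le CR'\|\nabla w\|_{2D/(D+1)}.$$

Apply Hölder's inequality to $\sum_zN_z|w_z-\bar w|^2$ and to the gradient norm. This gives

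$$\mathrm{gap}(M_{B'})^{-1}\le C\big(1+R'^2\,\|N\|_D\,\|W\|_{2D}^2\big). \tag{16}$$

*The typical case.* Fix a large dyadic constant $r_0$. Let $N_{z,r}$ count the particles in the dyadic cube of side $r$ containing $z$. If $\Delta=0$, then

$$N_z^D+W_z^{2D}\le Y_z:=C+N_z^D+\sum_{\substack{r_0\le r\le\ell\\ r\text{ dyadic}}}e^{Cr^2}\Big(1-\frac{N_{z,r}}{\rho r^D}\Big)^{r^2}.$$

By (1), the term of index $r$ has Poisson $L^2$ norm at most $(Cr^{2-D})^{r^2/2}$. So $\mathbb EY_z^2\le C$.

Each $Y_z$ has degree at most $k/2$ and depends on one cube of side $\ell$. By (P), the average of $Y_z$ over $B$ has bounded mean and variance at most $C(\ell/R)^D$. Chebyshev's inequality and (16) give, for a suitable $\gamma$,

$$\mathbb P(n_B>0)\le CR^{-\eta}. \tag{17}$$

*The general case.* In a cube without defects,

$$\|N\|_D\|W\|_{2D}^2\le2v\,e^{Ck}=R^{o(1)}.$$

By (16), such a cube has gap at least $R^{-2}$ if its side is at most $R^{1-\eta/(2D)}$. Every cube of side $\ell$, defective or not, has gap at least $e^{-D\ell^2/2}\ge R^{-2}$.

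Cut $B$ into at most $CR^{\eta/2}$ dyadic cubes of side at most $R^{1-\eta/(2D)}$. Keep subdividing those that contain a defect, stopping at side $\ell$. Each resulting piece has at most one eigenvalue below $R^{-2}$. Deleting the springs between pieces can only lower eigenvalues, so

$$n_B\le CR^{\eta/2}+C\Delta\log R .$$

With (17), this gives $\mathbb E\,n_B\le CR^{-\eta/2}+CR^{-\eta}\log R\to0$. ∎

*Proof of Theorem 1(i).* Fix a small $\delta>0$. Take a cube $B$ of dyadic side $R$ with $\delta\le R\omega<2\delta$. Along subsequences we may assume $R\omega\to\delta'$. Let $P=\mathbf 1(M\le\omega^2)$, and let $e_B$ be the normalized indicator of the particles in $B$, or zero if there are none.

Split $\ell^2(\mathcal X\cap B)$ into the constants, the $n_B$ exceptional modes, and the remaining modes of $M_B$. Taking the trace of $P$ over this space gives

$$0\le\rho R^D\mathcal N(\omega)-\mathbb E\langle e_B,Pe_B\rangle\le\mathbb E\,n_B+\frac{R^2}\gamma\,\mathbb E\,\mathrm{Tr}(M_BP). \tag{18}$$

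By stationarity and the symmetry between the two ends of a spring,

$$\mathbb E\,\mathrm{Tr}(M_BP)\le\frac{\rho R^D}2\,\mathbb E_0\sum_xf(x)\|P(\delta_0-\delta_x)\|^2=\rho R^D\,\mathbb E_0(MP)_{00}\le\rho R^D\omega^2\mathcal N(\omega).$$

Since $N(B)/(\rho R^D)\to1$ in $L^2$, equation (3) gives

$$\mathbb E\langle e_B,Pe_B\rangle=\int\frac{d^Dq}{(2\pi)^D}\,|\widehat{\mathbf 1}_{[0,1]^D}(q)|^2\,\mu_{q/R}([0,\omega^2])+o(1).$$

Because $\alpha>1$, Theorem 2(i) applies at momentum $q/R$ for each fixed $q\ne0$. By dominated convergence, the integral tends to

$$\int_{|q|<\delta'/c}\frac{d^Dq}{(2\pi)^D}\,|\widehat{\mathbf 1}_{[0,1]^D}(q)|^2=v_D\Big(\frac{\delta'}{2\pi c}\Big)^D\big(1+O(\delta^2)\big).$$

Insert these estimates and Lemma 4 into (18). The ratio of $\mathcal N(\omega)$ to its Debye value is $1+O(\delta^2)+o(1)$. Now let $\delta\to0$. ∎

## VII. Conclusions and outlook

For Gaussian springs with a Poisson reference structure, we have found how many static correlation functions are needed to fix two basic spectral features. In three dimensions the Debye law at frequency $\omega$ requires

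$$k\sim\frac{12\log(1/\omega)}{\log\log(1/\omega)},$$

whereas the position of the Brillouin peak at momentum $p$ requires only

$$k\asymp\Big(\frac{\log(1/|p|)}{\log\log(1/|p|)}\Big)^{\log2/\log3}.$$

Both numbers diverge, so no closure of fixed order is valid for all amorphous structures in the long-wavelength limit. Both diverge slowly, so the range over which a closure can be valid grows faster than exponentially with its order. Between the two thresholds, the examples of Theorem 1(ii) have an unbounded excess over the Debye law, while Theorem 2(i) guarantees linear dispersion with an unchanged speed of sound.

These results are asymptotic in $k$ and concern small frequencies. They do not contradict the accuracy of low-order approximations in the momentum window of scattering experiments, and the examples are not claimed to arise by cooling a liquid. We have not determined the corresponding threshold for the width of the peak, nor treated vector displacements or hard-core reference structures.
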